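# Constraints Rule Out Acceleration in Decentralized Nonconvex Minimax Optimization, Even for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz Hessian lowers the cost of finding an $\varepsilon$-stationary point of an unconstrained nonconvex problem from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ gradients or Hessian–vector products. We prove that nonnegativity constraints remove this gain completely, even when the Hessian is constant. We obtain three results: i) every randomized algorithm needs $\Omega(L_f\Delta\varepsilon^{-2})$ matrix–vector products for nonconvex quadratic programming over an orthant or a box, so projected gradient descent is optimal; ii) decentralized nonconvex–strongly concave minimax problems with quadratic costs and nonnegative dual variables need $\Omega\big(\sqrt\kappa\,L_f\Delta\varepsilon^{-2}/\sqrt{1-\lambda}\big)$ communication rounds in the worst case, even with unrestricted messages and any prescribed number of local updates; and iii) the latter bound extends to compact dual sets for every positive Hessian Lipschitz constant, where it is tight up to logarithms. Here $L_f$ is the smoothness constant, $\Delta$ the initial gap, $\kappa$ the condition number and $1-\lambda$ the spectral gap. The hard instances have polynomial dimension. They are chains of planted submatrices that determine the constrained landscape but are too weak to be found out of order.

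## I. Introduction

Robust and fair learning lead to minimax problems whose dual variable is a vector of weights or multipliers, and is therefore constrained. We consider

$$
\min_{x\in\mathbb R^{M_1}}\max_{y\in Y}J(x,y)\triangleq\frac1K\sum_{k=1}^KJ_k(x,y),\qquad P(x)\triangleq\max_{y\in Y}J(x,y).\tag{1}
$$

The closed convex set $Y\subseteq\mathbb R^{M_2}$ is known to all $K$ agents. Agent $k$ has oracle access to $J_k$ and communicates with its neighbors in a graph.

Cai, Alghunaim and Sayed [1] ask whether momentum and local updates can reduce the communication needed to solve (1). They assume Lipschitz Hessians and use Hessian–vector products (HVPs). For $Y=\mathbb R^{M_2}$, their method DiMA needs $\mathcal O(\kappa^2\varepsilon^{-2}/\sqrt{1-\lambda})$ rounds. They also test a projected version on a simplex, without a guarantee.

Their assumptions leave room for a better exponent. Without constraints, a Lipschitz Hessian gives the rate $\varepsilon^{-7/4}$ for minimization [2], [3] and for nonconvex–strongly concave minimax problems [4]. If $J$ is also quadratic and $P$ is bounded below, then $P$ is convex and the rate is $\widetilde{\mathcal O}(\varepsilon^{-1})$. This raises the following question.

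**Q1:** *When the variables are constrained, can any combination of momentum, HVPs and local updates use a Lipschitz Hessian to beat $\varepsilon^{-2}$?*

We show that the answer is no, even for quadratic costs. Table I places the results among existing bounds.

**Table I.** Bounds count communication rounds for decentralized problems and oracle calls otherwise. $L_h$ is the Lipschitz constant of the Hessian. Our decentralized bounds are displayed for a ring.

| Reference | Problem | Constraint | $L_h$ | Bound |
|---|---|---|---|---|
| DiMA [1] | decentralized minimax | none | fixed | $\mathcal O(\kappa^2\varepsilon^{-2}/\sqrt{1-\lambda})$ |
| [3], [5], [6] | minimization | none | fixed | $\Theta(\varepsilon^{-7/4})$ |
| [4] | minimax | none | fixed | $\widetilde{\mathcal O}(\varepsilon^{-7/4})$ for fixed $\kappa$ |
| [8], [9] | minimax | none | unbounded | $\Omega(\sqrt\kappa\,\varepsilon^{-2})$, restricted methods |
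| [10] | minimax | compact $Y$ | not needed | $\widetilde{\mathcal O}(\sqrt\kappa\,\varepsilon^{-2})$ |
| **Theorem 1** | minimization | orthant or box | $0$ | $\Theta(\varepsilon^{-2})$ |
| **Theorem 2** | decentralized minimax | orthant | $0$ | $\Omega(\sqrt\kappa\,\varepsilon^{-2}/\sqrt{1-\lambda})$ |
| **Corollary 2** | decentralized minimax | box | any positive value | $\widetilde\Theta(\sqrt\kappa\,\varepsilon^{-2}/\sqrt{1-\lambda})$ |

### A. Related works

**Lower bounds for stationarity.** The $\varepsilon^{-2}$ lower bounds for minimization [7] and minimax optimization [8], [9] use functions whose Hessian Lipschitz constant diverges as $\varepsilon\to0$. For fixed $L_h$, Zhou [5] proved the sharp unconstrained bound $\Omega(\varepsilon^{-7/4})$, and [6] extended it to randomized methods. The complexity of unconstrained minimax problems with full Hessians is characterized in [11]. We know of no earlier lower bound above $\varepsilon^{-7/4}$ for unrestricted algorithms with fixed $L_h$ and known constraints.

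**Constrained problems.** Newton-CG methods for bound constraints attain $\widetilde{\mathcal O}(\varepsilon^{-7/4})$ for scaled, coordinatewise optimality conditions [12], [13]. Those conditions do not control the Euclidean norm of the gradient mapping independently of the dimension. With full Hessians, $\mathcal O(\varepsilon^{-3/2})$ evaluations suffice under convex constraints [14]. Computing exact KKT points of box-constrained quadratic programs is CLS-complete [15], which does not determine the oracle exponent in $1/\varepsilon$.

**Techniques that we build on.** Masking a spike with a Gaussian matrix, and reducing adaptive products to fresh Gaussian observations, are due to Simchowitz, El Alaoui and Recht [16]. Limits of first-order methods for sparse spikes are studied in [17], and chains of coupled spiked matrices appear in [18]. Our union bound over rounded overlaps is a description-length argument in the sense of [19]. The use of hidden rotations to force Krylov behavior follows [20]. Inner chains of length $\sqrt\kappa$ come from [8], [9], and splitting a chain between distant agents comes from [21], [22].

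### B. Contributions

- **Optimality of projected gradient descent.** We determine the dimension-free matrix–vector complexity of nonconvex quadratic programming with bound constraints, up to an absolute constant. Since the instances are quadratic, no higher-order smoothness assumption can improve it.
- **A tight communication bound.** We obtain the joint dependence on $\varepsilon$, $\kappa$ and the network. We impose no span or zero-respecting condition and no limit on message size.
- **A way to hide a chain under known constraints.** The usual random rotation of a chain is unavailable, because it would also rotate the feasible set. We replace it with noise that is large on generic vectors and harmless on nonnegative sparse ones.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $v_+$ the positive part, $\mathbb 1_S$ the indicator vector of $S$, and $\Pi_X$ the projection onto $X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\tau\triangleq L_f\Delta/\varepsilon^2$.

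## II. Technical Preliminaries

**Assumption 1 (Smooth function).** Each $J_k$ has an $L_f$-Lipschitz gradient and an $L_h$-Lipschitz Hessian on the whole space. The case $L_h=0$ means that $J_k$ is quadratic.

**Assumption 2 (Cost function).** $J(x,\cdot)$ is $\nu$-strongly concave, and $\kappa=L_f/\nu$. The given starting point satisfies $J(x_0,y_0)=P(x_0)\le\inf P+\Delta$.

**Definition 1 (Oracle).** A call by agent $k$ at any pair $(z,v)$ returns the exact values $J_k(z)$, $\nabla J_k(z)$ and $\nabla^2J_k(z)v$. The point $z=(x,y)$ need not be feasible. The oracle for a minimization problem is defined in the same way.

**Definition 2 (Algorithms).** A decentralized algorithm with $R$ rounds has $R+1$ local stages. In each stage, every agent makes at most $N$ adaptive oracle calls. Between stages, neighbors exchange arbitrary messages. Computation and shared randomness are free, and the output may be any measurable function of all agents' histories. A single-machine algorithm submits adaptive *batches* of at most $N$ simultaneous calls.

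Exact oracles are stochastic oracles with zero variance. Our bounds therefore apply to projected DiMA and to other stochastic methods.

**Definition 3 (Network separation).** For a connected graph with $K\ge2$ agents, $D\ge1$ is the largest distance between two disjoint sets $\mathcal K_1,\mathcal K_2$ that each contain at least $K/4$ agents.

**Definition 4 (Stationarity).** A point $x$ of a closed convex set $X$ is $\epsilon$-*stationary* for $f$ on $X$ if

$$
\langle\nabla f(x),x'-x\rangle\ge-\epsilon\|x'-x\|\quad\text{for all }x'\in X.\tag{2}
$$

For (1), *optimization stationarity* (OS) means $\|\nabla P(x)\|\le\varepsilon$. *Game stationarity* (GS) means that $\|\nabla_xJ(x,y)\|\le\varepsilon$ and that $y$ is $\varepsilon$-stationary for $-J(x,\cdot)$ on $Y$.

For an $L_f$-smooth $f$, let $x^+=\Pi_X(x-\nabla f(x)/L_f)$ and let $\mathcal G(x)=L_f(x-x^+)$ be the gradient mapping. We use two standard facts.

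- **(F1)** If $\|\mathcal G(x)\|\le\epsilon$, then $x^+$ is $2\epsilon$-stationary. This follows from the optimality condition of the projection and smoothness.
- **(F2)** If $f$ is $\mu$-strongly convex, an $\epsilon$-stationary point lies within $\epsilon/\mu$ of the minimizer. This follows by adding (2) to the optimality condition at the minimizer.

## III. Development of the Hard Instances

The quadratic $-x_1-\sum_jx_jx_{j+1}$ on $[0,1]^T$ slows down methods that activate one coordinate at a time. It is easy for a general algorithm, since three products recover a tridiagonal matrix. The chain must therefore be hidden without moving the feasible set.

### A. A chain of planted submatrices

Fix a small absolute constant $\delta>0$ and integers $n$ and $T\ge4$. Set

$$
\Lambda=\delta^{-5},\qquad p=\delta^7,\qquad h=(pn)^{-1/2}.
$$

Draw sets $S_1,\dots,S_T\subseteq\{1,\dots,n\}$ by including every index independently with probability $p$. Let $G_1,\dots,G_{T-1}$ be independent $n\times n$ standard Gaussian matrices. Define

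$$
e_j=h\mathbb 1_{S_j},\qquad s_j=\frac{\mathbb 1_{S_j}-p\mathbb 1}{\sqrt{p(1-p)}},\qquad B_j=\frac1ns_{j+1}s_j^\top+\frac{10}{\sqrt n}G_j.\tag{3}
$$

We call $s_j$ a *signal* and $B_j$ a *link*. The first signal is public. For $u=(u_1,\dots,u_T)\in\mathbb R^{nT}$, define the public quadratic

$$
g(u)=\sum_{j=1}^T\Big[\frac1{16}\|u_j\|^2+\frac{\Lambda}{2n}(\mathbb 1^\top u_j)^2\Big]-\langle e_1,u_1\rangle .
$$

Both of our instances reduce to a function of the form

$$
F(u)=g(u)+\frac\Lambda2\operatorname{dist}^2\big(u,[0,h]^{nT}\big)-\sum_{j<T}\langle u_{j+1},B_ju_j\rangle+\frac12\sum_{j<T}\xi_j^\top\Gamma_j\xi_j,\tag{4}
$$

where $\xi_j=(u_j,u_{j+1})$ and the $\Gamma_j$ are symmetric with $\|\Gamma_j\|\le\delta$.

The noise in $B_j$ has about twenty times the norm of the planted term, but it is small between sparse vectors. The rank-one term in $g$ penalizes every dense *nonnegative* vector. The constraints thus let the planted term control the landscape.

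### B. The quadratic program

For $H\in[h,\infty]$, we minimize

$$
f(u,u')=g(u)+\frac\Lambda2\|u+u'-h\mathbb 1\|^2-\sum_{j<T}\langle u_{j+1},B_ju_j\rangle\tag{5}
$$

over $[0,H]^{2nT}$, starting from $(0,h\mathbb 1)$. The minimizer in $u'$ is $(h\mathbb 1-u)_+$. Substituting it gives (4) with $\Gamma_j=0$.

### C. The minimax problem

To gain the factor $\sqrt\kappa$, we place each link between two *arms* of length $m\ge1$. Arm $\alpha\in\{(j,-),(j,+)\}$ has primal blocks $w_\alpha^1,\dots,w_\alpha^m\in\mathbb R^n$. Its base is $w^0_{j,-}=u_j$ or $w^0_{j,+}=u_{j+1}$.

Let $U_\alpha^0=I$, and let $U_\alpha^1,\dots,U_\alpha^m$ be independent Haar orthogonal matrices, which we call *frames*. Put $\gamma_0=\gamma_m=m^{-1/2}$ and $\gamma_l=1$ for $0<l<m$. Define

$$
O_\alpha^l=U_\alpha^l(U_\alpha^{l-1})^\top,\qquad d_\alpha^l=\gamma_lw_\alpha^l-\gamma_{l-1}O_\alpha^lw_\alpha^{l-1},\qquad \widetilde B_j=U_{j,+}^mB_j(U_{j,-}^m)^\top .
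$$

For $x=(u,w)$, let $\mathcal Lx-b$ stack all the vectors $\pm d_\alpha^l$, together with $-u/m$ and $(u-h\mathbb 1)/m$. Then $b\ge0$ and $\|\mathcal L\|\le C$. With $\nu_0=1/(\Lambda m^2)$, set

$$
\begin{aligned}
\varphi(x)&=g(u)-\sum_{j<T}\langle w_{j,+}^m,\widetilde B_jw_{j,-}^m\rangle,\\
J(x,y)&=\varphi(x)+\langle y,\mathcal Lx-b\rangle-\frac{\nu_0}2\|y\|^2 .
\end{aligned}\tag{6}
$$

Over $Y=\mathbb R^{M_2}_+$, the maximizer is $(\mathcal Lx-b)_+/\nu_0$, and

$$
P(x)=\varphi(x)+\frac\Lambda2\operatorname{dist}^2\big(u,[0,h]^{nT}\big)+\frac{\Lambda m^2}2\sum_{\alpha,l}\|d_\alpha^l\|^2.\tag{7}
$$

We start at the origin, where $J(0,0)=P(0)=0$.

The primal blocks form a path

$$
u_1,\ w_{1,-}^1,\dots,w_{1,-}^m,\ w_{1,+}^m,\dots,w_{1,+}^1,\ u_2,\ \dots,\ u_T .
$$

Each edge carries one unknown matrix, either $O_\alpha^l$ or $\widetilde B_j$. Number the edges along the path. Write $J=J^{(0)}+J^{(1)}+J^{(2)}$, where $J^{(1)}$ and $J^{(2)}$ collect the bilinear terms containing the odd and even edge matrices. The remainder $J^{(0)}$ is public. With the sets of Definition 3, assign

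$$
J_k=J^{(0)}+\sum_{i=1}^2\frac K{|\mathcal K_i|}\,\mathbb 1\{k\in\mathcal K_i\}\,J^{(i)}.\tag{8}
$$

These quadratics have average $J$. Their Hessian norms are bounded by an absolute constant, because each block occurs in a bounded number of terms. This bound uses $\|B_j\|\le32$, which holds with high probability.

## IV. Theoretical Analysis

**Theorem 1 (Quadratic programming).** *Let $\tau\ge C$, $N\ge1$ and $H\in[\varepsilon/L_f,\infty]$. There are a dimension $M\le CN\tau^3\log(N\tau)$ and a point $x_0\in X=[0,H]^M$ with the following property. For every randomized algorithm that uses at most*

$$
c\,\frac{L_f\Delta}{\varepsilon^2}
$$

*batches of $N$ calls, there is a quadratic $f$ with $\|\nabla^2f\|\le L_f$ and $f(x_0)-\inf_Xf\le\Delta$ on which the output satisfies*

$$
\mathbb P\big(\|\mathcal G(\hat x)\|\le2\varepsilon\big)\le\tfrac1{10}.
$$

Projected gradient descent decreases $f$ by at least $\|\mathcal G(x)\|^2/(2L_f)$ per step. It reaches $\|\mathcal G\|\le\varepsilon$ within $2\tau+1$ calls, so Theorem 1 is tight up to a constant.

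**Theorem 2 (Communication complexity).** *Fix a connected network with separation $D$. Let $N\ge1$, $\kappa\ge C$ and $\tau\ge C$. There are dimensions $M_1,M_2$, polynomial in $K,N,\kappa,\tau$, with the following property for $Y=\mathbb R_+^{M_2}$. For every randomized decentralized algorithm that uses at most*

$$
c\,D\sqrt\kappa\,\frac{L_f\Delta}{\varepsilon^2}
$$

*rounds, there are quadratic costs satisfying Assumptions 1 and 2 on which*

$$
\mathbb P\big(\|\nabla P(\hat x)\|\le2\varepsilon\big)\le\tfrac1{10}.
$$

*In particular, $\mathbb E\|\nabla P(\hat x)\|>\varepsilon$.*

If $Y$ is compact, $J$ is quadratic and $P$ is bounded below, then $P$ is convex. The next result shows that any positive $L_h$ restores the lower bound.

**Corollary 1 (Compact dual sets).** *Let $L_h>0$ and $r=C\kappa\big(\sqrt{\Delta/L_f}+L_f/L_h\big)$. Theorem 2 holds, with costs satisfying Assumptions 1 and 2 that need not be quadratic, for:*

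1. *every closed convex $Y\subseteq\mathbb R_+^{M_2}$ that contains $\{y\ge0:\|y\|\le r\}$, such as the box $[0,r]^{M_2}$;*
2. *the simplex $\{y\in\mathbb R_+^{3M_2}:\mathbb 1^\top y=r\sqrt{M_2}\}$.*

**Corollary 2 (Spectral gap and optimality).** *Consider a ring with $K$ divisible by four and with the mixing weights $2/3,1/6,1/6$ used in [1]. Let $\kappa,\tau\ge C$, $L_h>0$ and $Y=[0,r]^{M_2}$. The number of rounds needed to reach OS with probability $2/3$ is*

$$
\widetilde\Theta\Big(\frac{\sqrt\kappa\,L_f\Delta}{\varepsilon^2\sqrt{1-\lambda}}\Big).
$$

*Reaching GS with that probability requires $\Omega\big(L_f\Delta\varepsilon^{-2}/\sqrt{1-\lambda}\big)$ rounds.*

The logarithms occur only in the upper bound. The side length $r$ does not depend on $\varepsilon$.

**Local updates.** The parameter $N$ affects only the dimension of the hard instance. Some such dependence is necessary, since an agent learns a quadratic cost completely with $M_1+M_2$ HVPs. In sufficiently high polynomial dimension, local work does not reduce the order of the number of rounds.

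**The probability simplex.** Rescaling all variables turns the set in Corollary 1(2) into the probability simplex. It leaves $\kappa$, $\tau$ and $L_h\varepsilon/L_f^2$ unchanged. The unconstrained accelerated rate equals $\tau\,(L_h\varepsilon/L_f^2)^{1/4}$, up to logarithms and a function of $\kappa$. Hence that rate cannot hold for all problems on the probability simplex.

### A. Proof sketch

Lemma 1 shows that the noise is negligible relative to the penalties in (4). Lemma 2 then shows that at any approximate stationary point, alignment of $u_j$ with $e_j$ forces alignment of $u_{j+1}$ with $e_{j+1}$. A successful algorithm must therefore output a vector correlated with $s_T$. Lemma 3 transfers this conclusion to (7).

Lemma 4 shows that the signals can be found only in order. The difficulty is that adaptive queries might amplify their own small overlaps with a hidden signal. We fix the rounded overlaps in advance and take a union bound over their values. The posterior of each signal then becomes a product measure, whose mean is too small to sustain amplification.

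Lemma 5 shows that the arms slow this process by a factor $m\asymp\sqrt\kappa$. The assignment (8) slows it by a further factor of order $D$.

## V. Conclusion

Once nonnegativity constraints are present, a Lipschitz Hessian does not improve the worst-case dimension-free complexity of gradient and HVP methods. This holds for oracle calls in minimization and for communication rounds in decentralized minimax optimization. Two questions remain open. The first is the sharp dependence on $\kappa$ for GS. The second is the limit $\varepsilon\to0$ on a simplex of fixed radius with $L_f,L_h,\nu,\Delta$ all fixed, which Corollary 1(2) does not cover.

## Appendix A: Notation

For $v\in\mathbb R^n$, let $\bar v=\Pi_{[0,h]^n}v$ and define $E(v)\ge0$ by

$$
E(v)^2=\|v\|^2+\Lambda\Big[\frac{(\mathbb 1^\top v)^2}n+\|v-\bar v\|^2\Big].
$$

We also write

$$
\mathcal M_j=-\begin{bmatrix}0&B_j^\top\\B_j&0\end{bmatrix}.
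$$

In Lemmas 1–3, $C$ does not depend on $\delta$, and $\delta$ is taken sufficiently small. After Lemma 3, $\delta$ is fixed, so $p$ and $\Lambda$ are absolute constants.

We use two query games. In both, a randomized player knows $s_1$.

- In a **sweep**, the player makes at most $Q$ products with $B_j$ or $B_j^\top$, for every $j$. A query may depend on all earlier sweeps and on earlier answers *from the same link* in the current sweep.
- In a **phase**, the player makes adaptive products with the edge matrices of one parity and with their transposes.

## Appendix B: Basic Lemmas

**Lemma 1 (Typical instance).** *There is $c_\delta>0$ such that, with probability at least $1-4Te^{-c_\delta n}$, for all $j$,*

$$
\big|\|e_j\|^2-1\big|\le\delta,\qquad\|s_j/\sqrt n-e_j\|\le C\delta,\qquad\|B_j\|\le32,
$$

*and for all $v,z\in\mathbb R^n$,*

$$
\big|z^\top(B_j-e_{j+1}e_j^\top)v\big|\le C\delta\,E(z)E(v).\tag{9}
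$$

We denote this event by $\mathcal E$.

*Proof.* The first bound is a Chernoff bound for $|S_j|$. The second follows from $s_j/\sqrt n=(e_j-hp\mathbb 1)/\sqrt{1-p}$ and $\|hp\mathbb 1\|=\sqrt p$.

A standard Gaussian $k\times k$ matrix has norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$. Put $W=10G_j/\sqrt n$. Then $\|W\|\le30$ except with probability $e^{-n/2}$, which gives the third bound.

Let $\theta=\delta^3$. There are at most $(e/\theta)^{2\theta n}$ square submatrices of size $\lfloor\theta n\rfloor$. For small $\delta$, we have $2\sqrt\theta\le\delta/20$ and $2\theta\log(e/\theta)\le\delta^2/1600$. Take $t=\delta\sqrt n/20$ and apply a union bound. Except with probability $e^{-\delta^2n/1600}$, every such submatrix of $W$ has norm at most $\delta$.

Split $v=v'+v''$, where $v'$ keeps the entries of magnitude above $\|v\|_1/(\theta n)$. Then $v'$ has at most $\theta n$ nonzero entries, and $\|v''\|\le\|v\|_1/\sqrt{\theta n}$. Moreover,

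$$
\|v\|_1=\mathbb 1^\top v+2\|(-v)_+\|_1\le|\mathbb 1^\top v|+2\sqrt n\|v-\bar v\|\le3\sqrt{n/\Lambda}\,E(v).
$$

Thus $\|v''\|\le3\delta E(v)$. Splitting $z$ in the same way gives

$$
|z^\top Wv|\le\delta\|z\|\|v\|+30\|z''\|\|v\|+30\|z\|\|v''\|\le181\,\delta E(z)E(v).
$$

Finally, $\|s_{j+1}s_j^\top/n-e_{j+1}e_j^\top\|\le C\delta$. This proves (9). ∎

**Lemma 2 (Landscape).** *On $\mathcal E$, every function (4) satisfies*

$$
F(0)=0,\qquad F(u)\ge\tfrac1{20}\|u\|^2-9T.\tag{10}
$$

*Let $X=\mathbb R^{nT}$, or let $X=[0,H]^{nT}$ with $H\ge h$. If $u$ is $\delta$-stationary for $F$ on $X$, then*

$$
\langle s_T,u_T\rangle>\sqrt{pn}\,\|u_T\|.\tag{11}
$$

*Proof.* Put $a_j=\langle e_j,u_j\rangle$, with $a_0=1$ and $a_{T+1}=0$. We have $0\le\langle e_j,\bar u_j\rangle\le\|e_j\|^2\le2$ and $|\langle e_j,u_j-\bar u_j\rangle|\le\delta E(u_j)$. Hence

$$
-\delta E(u_j)\le a_j\le2+\delta E(u_j),\qquad 1\le j\le T.\tag{12}
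$$

By (9),

$$
F(u)\ge\Big(\frac1{16}-C\delta\Big)\sum_{j=1}^TE(u_j)^2-\sum_{j=0}^{T-1}a_ja_{j+1}.
$$

The last sum is at most $\frac12+\sum_{j=1}^T\big(8+2\delta^2E(u_j)^2\big)$. This proves (10).

Now let $u$ be $\delta$-stationary, and put $E_*=\max_jE(u_j)$. By (9), for every $z\in\mathbb R^n$,

$$
\begin{aligned}
\langle\nabla_{u_j}F(u),z\rangle={}&\frac18\langle u_j,z\rangle+\frac\Lambda n(\mathbb 1^\top u_j)(\mathbb 1^\top z)+\Lambda\langle u_j-\bar u_j,z\rangle\\
&-(a_{j-1}+a_{j+1})\langle e_j,z\rangle+\mathrm{err},\qquad|\mathrm{err}|\le C\delta E_*E(z).
\end{aligned}\tag{13}
$$

*Step 1: All blocks are bounded.* Choose $j$ with $E(u_j)=E_*$. Replacing $u_j$ by $0$ is feasible, so $\langle\nabla_{u_j}F,u_j\rangle\le\delta E_*$. Also $\langle u_j-\bar u_j,u_j\rangle\ge\|u_j-\bar u_j\|^2$. Equations (12) and (13) give

$$
\tfrac18E_*^2\le2(2+\delta E_*)^2+C\delta E_*^2+\delta E_* .
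$$

For small $\delta$, this implies $E_*\le9$.

*Step 2: Alignment propagates.* Suppose that $a_{j-1}\ge1/2$. Let $z$ equal $h\mathbb 1-\bar u_j$ on $S_j$ and zero elsewhere. Its entries lie in $[0,h]$, and replacing $u_j$ by $u_j+z$ is feasible. Wherever $z$ is positive, the entry of $u_j$ is below $h$. Therefore

$$
\langle u_j-\bar u_j,z\rangle\le0,\qquad\langle u_j,z\rangle\le\langle e_j,z\rangle,\qquad\|z\|^2\le\langle e_j,z\rangle .
$$

Since $|S_j|\le2pn$, we have $\Lambda(\mathbb 1^\top z)^2/n\le2\delta^2\|z\|^2$. Thus $E(z)\le2\|z\|$, and the second term of (13) is at most $C\delta\|z\|$. Stationarity and $a_{j+1}\ge-9\delta$ now yield

$$
\Big(\frac12-9\delta-\frac18\Big)\langle e_j,z\rangle\le C\delta\|z\|.
$$

Hence $\|z\|\le C\delta$, and

$$
a_j=\|e_j\|^2-\langle e_j,z\rangle+\langle e_j,u_j-\bar u_j\rangle\ge1-C\delta\ge\tfrac12 .
$$

Induction from $a_0=1$ gives $a_T\ge1/2$. Since $\|u_T\|\le9$, we obtain

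$$
\langle s_T,u_T\rangle/\sqrt n\ge\tfrac12-C\delta>9\sqrt p,
$$

which proves (11). ∎

**Lemma 3 (Elimination of the arms).** *On $\mathcal E$, for every choice of frames, there is a function $F$ of the form (4) such that, for all $x=(u,w)$,*

$$
\|\nabla F(u)\|\le5\|\nabla P(x)\|,\qquad P(x)\ge c\|x\|^2-9T .
$$

*Proof.* An orthogonal change of the arm variables reduces to the case $U_\alpha^l=I$. The terms of (7) involving $w$ are a quadratic form in $(u,w)$. Let $\mathcal H$ be its Hessian in $w$.

When $u=0$, each arm satisfies $\gamma_lw^l=\sum_{i\le l}d^i$. By Cauchy–Schwarz,

$$
\sum_{l=1}^m\|w^l\|^2\le2m^2\sum_{l=1}^m\|d^l\|^2 .
$$

Hence $\mathcal H\succeq(\Lambda/2-32)I\succeq I$. The minimizer in $w$ is therefore a linear function $\mathcal Wu$, and

$$
P(u,w)=F(u)+\tfrac12(w-\mathcal Wu)^\top\mathcal H(w-\mathcal Wu),\qquad F(u)\triangleq\min_wP(u,w).\tag{14}
$$

Fix the two tips $\omega_j=(w_{j,-}^m,w_{j,+}^m)$. The optimal interior pairs are

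$$
m^{-1/2}\big[(1-l/m)\xi_j+(l/m)\omega_j\big],\qquad0<l<m.
$$

The remaining cost of link $j$ is $\frac\Lambda2\|\omega_j-\xi_j\|^2+\frac12\omega_j^\top\mathcal M_j\omega_j$. It is minimized at $\omega_j=(I+\mathcal M_j/\Lambda)^{-1}\xi_j$. Thus $F$ has the form (4), with

$$
\Gamma_j=-\Lambda^{-1}\mathcal M_j^2(I+\mathcal M_j/\Lambda)^{-1},\qquad\|\Gamma_j\|\le2\cdot32^2/\Lambda\le\delta .
$$

Since $\|\omega_j\|\le2\|\xi_j\|$, we have $\|\mathcal Wu\|^2\le8\sum_j\|\xi_j\|^2\le16\|u\|^2$. Differentiating (14) gives $\nabla F=\nabla_uP+\mathcal W^\top\nabla_wP$, which proves the first claim. The second follows from (10), (14) and $\|\mathcal W\|\le4$. ∎

**Lemma 4 (One link per sweep).** *If $n\ge CQT^2\log(QT)$, then any vector $\hat v$ computed after $T-2$ sweeps satisfies*

$$
\mathbb P\big(|\langle s_T,\hat v\rangle|>\sqrt{pn}\,\|\hat v\|\big)\le0.02 .
$$

*Proof.* Call the ordered pair $(j,j+1)$ the *type* of a product with $B_j$, and $(j+1,j)$ the type of a product with $B_j^\top$. The first index is the *source* and the second is the *target*.

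By adding dummy queries, we may assume that each link receives $Q$ queries of each type per sweep, in a fixed alternating order. By linearity, we may assume that all queries of one type are orthonormal. This is possible because $n>QT$.

*Step 1: Fresh noise.* Fix a link $B_j$. Let $V$ and $V'$ be the spans of the earlier queries to $B_j$ and $B_j^\top$. Conditional on the signals and the history, $\Pi_{V'^\perp}G_j\Pi_{V^\perp}$ is standard Gaussian as a map from $V^\perp$ to $V'^\perp$. This follows by induction, since each answer exposes one row or column of this block in a basis determined by the history.

For a new unit query $v\perp V$, the vector $\Pi_{V'}B_jv$ is known from earlier answers. The rest of the answer has the conditional law of

$$
\Pi_{V'^\perp}\Big(\frac{\langle s_j,v\rangle}ns_{j+1}+\frac{10}{\sqrt n}\zeta\Big),\qquad\zeta\sim\mathcal N(0,I_n).
$$

Transposed products are treated symmetrically. It therefore suffices to analyze the game in which a query $v$ of type $(i,j)$ returns

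$$
\zeta+\frac a{10\sqrt n}s_j,\qquad a=\langle s_i,v\rangle,\tag{15}
$$

with a fresh Gaussian vector $\zeta$. We call $a$ the *overlap*.

*Step 2: Scheduled disclosure.* At the start of sweep $t$, let the player know $s_1,\dots,s_t$. Different links do not interact within a sweep, so we may process the links $j\ge t+1$ first. We then disclose $s_{t+1}$. The player can now generate the answers (15) for all links $j\le t$ from private randomness.

What remains is a fixed schedule of queries whose source and target are both undisclosed when the query is made. The signal $s_T$ is never disclosed. Append $\hat v/\|\hat v\|$ as a final unanswered query, with source $T$ and a type of its own. If $\hat v=0$, append any unit vector. There are at most $\bar Q=2QT^2$ queries.

Call a query *bad* if the squared overlaps of its type, up to and including that query, sum to more than $pn$. It suffices to show that a bad query occurs with probability at most $0.02$.

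*Step 3: Rounding.* In (15), round $a$ toward zero to a multiple of $\eta=\sqrt p/(10\bar Q)$. Badness is still defined by the unrounded overlaps. Since $\|s_j\|\le\sqrt{n/p}$, each Gaussian mean moves by at most $\eta/(10\sqrt p)$. The total variation distance between Gaussians with identity covariance is at most the distance between their means. Coupling the answers one at a time shows that rounding changes any probability by at most $0.01$.

Suppose that query $\ell$ is the first bad query in the rounded game. Its preceding rounded overlaps form a sequence $\beta\in(\eta\mathbb Z)^{\ell-1}$ whose squares sum to at most $pn$ within each type. There are at most $(21\bar Q\sqrt n)^{\bar Q}$ such sequences.

For each *fixed* $\beta$, consider the game that uses the entries of $\beta$ in place of the overlaps in (15). Give it the same signals, noises and private randomness. Whenever the rounded game produces $\beta$, the two games agree up to query $\ell$. Hence

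$$
\mathbb P(\ell\text{ is the first bad query})\le\sum_\beta\mathbb P_\beta\big(\|\Pi_Vs_i\|^2>pn\big).\tag{16}
$$

Here $i$ is the source of query $\ell$, and $V$ now denotes the span of the queries of its type up to time $\ell$.

*Step 4: A product posterior.* Fix $\beta$. Condition on the private randomness, on all signals other than $s_i$, and on the first $\ell-1$ answers. This determines $V$, because $s_i$ is undisclosed.

Only answers with target $i$ involve $s_i$, and their coefficients are deterministic. The coordinates of $s_i$ are therefore conditionally independent. Their conditional means $\mu_1,\dots,\mu_n$ are independent and identically distributed random variables.

For one coordinate, let $f_1$ and $f_0$ be the Gaussian densities of its observations when the index is inside or outside $S_i$. At most two types have target $i$. The squared distance between the means of $f_1$ and $f_0$ is thus at most

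$$
\frac{2pn}{100\,n\,p(1-p)}\le0.04 .
$$

With $f_*=pf_1+(1-p)f_0$, Bayes' rule gives $\mu_1=\sqrt{p(1-p)}\,(f_1-f_0)/f_*$. Consequently,

$$
\mathbb E\mu_1^2=p(1-p)\int\frac{(f_1-f_0)^2}{f_*}\le p\int\frac{(f_1-f_0)^2}{f_0}\le p(e^{0.04}-1)\le0.05\,p .
$$

Since $p\mu_1^2\in[0,1]$ and $e^t\le1+2t$ on $[0,1]$, we get $\mathbb Ee^{p\|\mu\|^2}\le e^{0.1p^2n}$. Markov's inequality gives

$$
\mathbb P_\beta\big(\|\mu\|>\tfrac12\sqrt{pn}\big)\le e^{-0.15p^2n}.\tag{17}
$$

Under the conditioning, Hoeffding's inequality bounds the probability of $\langle v,s_i-\mu\rangle>t$ by $e^{-pt^2}$ for each unit vector $v$. Apply this with $t=\sqrt{pn}/4$ to a $1/2$-net of the unit sphere of $V$, of size at most $5^{\bar Q}$. We obtain

$$
\mathbb P_\beta\big(\|\Pi_V(s_i-\mu)\|>\tfrac12\sqrt{pn}\big)\le5^{\bar Q}e^{-p^2n/16}.\tag{18}
$$

*Step 5: Union bound.* By (16)–(18), the rounded game has a bad query with probability at most

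$$
2\bar Q\,(105\bar Q\sqrt n)^{\bar Q}e^{-p^2n/16}.
$$

This is at most $0.01$ when $n\ge C\bar Q\log\bar Q$. Adding the rounding error completes the proof. ∎

**Lemma 5 (Delay along the arms).** *Consider a player who uses $m(T-2)$ phases and at most $Z$ products in total. This player can be simulated with $T-2$ sweeps and $Q=12Z^2$. The simulation preserves the joint law of the signals, the links and the output.*

*Proof.* The simulator samples the frames as they are needed. For each arm block $\mathsf b$, it stores a subspace $V_{\mathsf b}$ on which the frame $U_{\mathsf b}$ has been defined. Conditional on earlier uses, the rest of a Haar matrix is a uniform isometry from $V_{\mathsf b}^\perp$ to $(U_{\mathsf b}V_{\mathsf b})^\perp$.

The simulator draws a list of $Z$ independent standard Gaussian vectors in advance. It then applies two rules, both of which have the exact conditional law.

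- To compute $U_{\mathsf b}v$, it maps the new direction of $v$, if there is one, to an independent uniform direction in $(U_{\mathsf b}V_{\mathsf b})^\perp$. This adds $v$ to $V_{\mathsf b}$.
- To compute $U_{\mathsf b}^\top v$ for $v\notin U_{\mathsf b}V_{\mathsf b}$, it takes the next unused vector $\zeta$ of the list. It uses the normalized $\Pi_{V_{\mathsf b}^\perp}\zeta$ as the preimage of the new direction. This adds $\zeta$ to $V_{\mathsf b}$.

An edge product from block $\mathsf b$ to block $\mathsf b'$ consists of three operations. We apply $U_{\mathsf b}^\top$, then the identity, $B_j$ or $B_j^\top$, and finally $U_{\mathsf b'}$. The blocks $u_j$ have the identity frame. Only the central edges, which carry $\widetilde B_j$, require the links.

Divide the phases into groups of $m$. At the start of a group, let $\mathcal S\subseteq\mathbb R^{2n}$ be the span of all $(v,0)$ and $(0,v)$, where $v$ is in the list or in some $V_{\mathsf b}$. Its dimension is at most $6Z$. In one sweep, the simulator computes $\mathcal M_j^iv$ for every $j$, every $1\le i\le Z$ and every $v$ in a basis of $\mathcal S$. This takes at most $12Z^2$ products per link.

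We show that these products answer all central queries in the group. Let $k_j$ be the number of products made so far in the group at central edge $j$. Call a block on an arm of link $j$ *clean* if its subspace lies in

$$
\mathcal S+\mathcal M_j\mathcal S+\dots+\mathcal M_j^{k_j}\mathcal S.\tag{19}
$$

Here subspaces on arm $(j,-)$ are embedded in the first component, and those on arm $(j,+)$ in the second.

All arm blocks are clean when the group starts. By the two rules, a product between two clean blocks leaves both clean. The edges used in one phase have no common endpoints. Hence a clean block whose neighbors are clean at the start of a phase stays clean throughout that phase.

By induction, all blocks with index $l\ge t$ are clean at the start of the $t$-th phase of the group. In particular, both tips are clean at the start of each of the $m$ phases. If a phase uses the central edge, the tips interact only with each other during that phase. Every input to the link therefore lies in (19), with $k_j<Z$, and its image is already known by linearity.

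The advance computations change no simulated answer. Unused list vectors therefore remain independent of the simulated history, and the simulation is exact. ∎

## Appendix C: Proof of Theorem 1

*Scaling.* Put $\epsilon_0=\delta/5$. Let $C_0$ be an absolute constant that bounds, on $\mathcal E$, the Hessian norms of (5), of (8), and of their modifications in Appendix E. Replace each cost $f$ by

$$
\frac{L_f\varrho^2}{C_0}f(\cdot/\varrho),\qquad\varrho=\frac{2C_0\varepsilon}{\epsilon_0L_f},\qquad\text{and take}\qquad T=\Big\lfloor\frac{\epsilon_0^2\tau}{36C_0}\Big\rfloor.\tag{20}
$$

Smoothness $C_0$ becomes $L_f$, accuracy $\epsilon_0$ becomes $2\varepsilon$, and a gap of $9T$ becomes at most $\Delta$. For $\tau\ge C$, we have $T\ge4$ and $T\asymp\tau$.

Take $Q=4N$ and $n=\lceil CQT^2\log(QT)\rceil$, with $C$ large enough that Lemma 4 applies, $\mathbb P(\mathcal E)\ge0.99$ and $\varrho h\le\varepsilon/L_f$. The unscaled box then has side $H/\varrho\ge h$. We work in unscaled variables from here on. On $\mathcal E$, (10) bounds the initial gap of (5) by $9T$.

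*Reduction.* Run the algorithm on the random instance (5), stopping it after $T-3$ batches. One sweep answers one batch. One further sweep computes the projected gradient step $\hat x^+=(u,u')$.

Suppose that $\mathcal E$ holds and $\|\mathcal G(\hat x)\|\le\epsilon_0$. By (F1), $(u,u')$ is $2\epsilon_0$-stationary for $f$. By (F2),

$$
\|\nabla_uf(u,u')-\nabla F(u)\|=\Lambda\|u'-(h\mathbb 1-u)_+\|\le2\epsilon_0 .
$$

Thus $u$ is $4\epsilon_0$-stationary for $F$, and Lemma 2 gives (11). By Lemma 4, this has probability at most $0.02$.

Conditional on $\mathcal E$, the success probability is at most $0.02/0.99<1/10$. Some fixed instance in $\mathcal E$ therefore has success probability at most $1/10$. Its dimension is $2nT\le CN\tau^3\log(N\tau)$. ∎

## Appendix D: Proof of Theorem 2

Use (6) and (8) with the scaling (20), and set

$$
m=\big\lfloor\sqrt{\kappa/(2C_0\Lambda)}\big\rfloor\ge1 .
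$$

The scaled strong concavity constant is $L_f\nu_0/C_0\ge2\nu$. By Lemma 3, Assumptions 1 and 2 hold on $\mathcal E$ with $L_h=0$.

Consider an algorithm with

$$
R+1\le D\,\lfloor m(T-2)/2\rfloor .\tag{21}
$$

Divide its local stages into windows of $D$ stages. There are only $D-1$ exchanges inside a window. Answers obtained by $\mathcal K_2$ during a window therefore cannot affect the queries of $\mathcal K_1$ in that window, and conversely. All other agents have public costs.

A central player who knows the algorithm's randomness can thus simulate a window in two phases. An odd phase answers the calls of $\mathcal K_1$, and an even phase answers those of $\mathcal K_2$. The player then reconstructs all messages.

By (21), at most $m(T-2)$ phases are used. Each oracle call needs at most four products per edge, so we may take $Z=CKNDm^2T^2$. Choose $n$ as in Lemma 4 with $Q=12Z^2$, and large enough that $\mathbb P(\mathcal E)\ge0.99$. Since $D\le K$, the dimensions $M_1,M_2\le CmnT$ are polynomial in $K,N,\kappa,\tau$.

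If $\mathcal E$ holds and the unscaled output satisfies $\|\nabla P(\hat x)\|\le\epsilon_0$, then Lemmas 2 and 3 give (11) for its block $u_T$. By Lemmas 4 and 5, this has probability at most $0.02$. Conditioning on $\mathcal E$ and fixing an instance proves the probability bound. Finally, the right-hand side of (21) is at least $cD\sqrt\kappa\,\tau+1$. ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1.* We work in unscaled variables on $\mathcal E$. Since $b\ge0$, the explicit maximizer in (6) gives

$$
\langle\nabla P(x),x\rangle\ge2P(x)+\langle e_1,u_1\rangle\ge2P(x)-2\|x\| .
$$

By Lemma 3, there is $r_0=C\sqrt T\ge1$ such that $\langle\nabla P(x),x\rangle\ge\|x\|$ whenever $\|x\|\ge r_0$.

Fix a smooth nondecreasing function $\phi$ that vanishes on $[0,1]$ and equals $t^2$ for $t\ge2$. Note that $\|\nabla^2\varphi\|\le\Lambda+33$. For $r_1\ge r_0$, add to every local cost the public function

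$$
\chi(x)=(\Lambda+33)\,r_1^2\,\phi(\|x\|/r_1).
$$

Its Hessian has norm at most $C$ and is $C/r_1$-Lipschitz, in every dimension. Choose $r_1$ so that $\varrho r_1=C(\sqrt{\Delta/L_f}+L_f/L_h)$. For large $C$, this ensures $r_1\ge r_0$ and makes the scaled Hessian $L_h$-Lipschitz.

For $Y$ as in part 1, the new value function is $P_Y=\varphi+\chi+\psi_Y$, where

$$
\psi_Y(x)=\max_{y\in Y}\Big\{\langle y,\mathcal Lx-b\rangle-\frac{\nu_0}2\|y\|^2\Big\}.
$$

The function $\psi_Y$ is convex and nonnegative, and $\psi_Y(0)=0$. Hence $\langle\nabla\psi_Y(x),x\rangle\ge0$. We consider two regions.

- If $\|x\|\le2r_1$, the maximizer over the orthant has norm at most $Cm^2r_1$. After scaling, this is at most $r$, so the maximizer lies in $Y$. Thus $P_Y$ and $P+\chi$ have the same value and gradient at $x$.
- If $\|x\|\ge2r_1$, then $\chi(x)=(\Lambda+33)\|x\|^2$. It follows that $P_Y(x)\ge0$ and $\langle\nabla P_Y(x),x\rangle\ge\|x\|$.

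Also $\chi\ge0$ and $\langle\nabla\chi(x),x\rangle\ge0$ everywhere. Therefore $P_Y\ge-9T$, and $\|\nabla P_Y(x)\|\ge1$ whenever $\|x\|\ge r_1$. Inside that ball, $P_Y=P$. The proof of Theorem 2 now applies unchanged.

For part 2, let $r'=r\sqrt{M_2}/\varrho$. Apply part 1 to the unscaled set $\{y\ge0:\mathbb 1^\top y\le r'\}$. Introduce $y'\in\mathbb R_+^{2M_2}$ with $\mathbb 1^\top y+\mathbb 1^\top y'=r'$, and add the public term

$$
\frac{\nu_0}{4M_2}(\mathbb 1^\top y)^2-\frac{\nu_0}2\Big\|y'-\frac{r'}{2M_2}\mathbb 1\Big\|^2 .
$$

For each feasible $y$, its maximum over $y'$ is zero and is attained at a constant vector. The value function is therefore unchanged. The cost remains $\nu_0/2$-strongly concave, which suffices by the choice of $m$. Start from $y=0$ and $y'=r'\mathbb 1/(2M_2)$. ∎

*Proof of Corollary 2.* On this ring, $1-\lambda=\frac23\sin^2(\pi/K)$. Two opposite arcs of $K/4$ agents show that $D\ge K/4$. Both $D$ and the diameter are thus of order $1/\sqrt{1-\lambda}$. Corollary 1 gives the lower bound for OS.

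For the upper bound, we use the following result of Lin, Jin and Jordan [10]. If $J$ is $L_f$-smooth and $\nu$-strongly concave on a compact convex set $Y$, their Minimax-PPA method finds $\|\nabla P(\hat x)\|\le\varepsilon$ with probability at least $2/3$. It uses $\widetilde{\mathcal O}(\sqrt\kappa\,\tau)$ gradients, with logarithmic factors in the problem parameters and the diameter of $Y$. One agent can run this method and obtain each gradient by broadcasting and summing along a spanning tree. This costs at most twice the graph diameter in rounds per gradient.

For GS, apply Corollary 1 with the smallest permitted condition number $\kappa_0$, an absolute constant, and with accuracy $(1+\kappa_0)\varepsilon$. These instances also satisfy Assumption 2 for every $\kappa\ge\kappa_0$. By (F2), a GS point has $y$ within $\kappa_0\varepsilon/L_f$ of the maximizer. Hence $\|\nabla P(x)\|\le(1+\kappa_0)\varepsilon$, and $\Omega(D\tau)$ rounds are necessary. ∎
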